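# Approximability of the k-batch consolidation problem on interval graphs, via a PCP theorem with monotone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-batch consolidation problem when compatibility is decided by a single production parameter, so that the compatibility graph is an interval graph. We show that for every fixed $k\ge2$ it is NP-hard to approximate this case within $1+c/k$, where $c>0$ is an absolute constant. The main step is a strengthening of the PCP theorem: constraint satisfaction remains NP-hard with a constant gap when the variables are linearly ordered and the constraints form a constant number of sequences that increase in every coordinate. It follows also that independent set and vertex cover are NP-hard to approximate within some constant factor on graphs of bounded degree and bounded queue number. On the positive side, for fixed $k$ the interval case has a polynomial time approximation scheme if the batches may exceed their capacity by an arbitrarily small fixed fraction.

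*Key words:* $k$-batch consolidation problem, interval graph, inapproximability, PCP theorem, monotone expander, queue number

## 1 Introduction

Suppose that a plant has positive rational orders $r(v)$ for items $v\in V$ and fills them in batches of capacity 1. An order may be split among several batches. The items that share a batch must form a clique of a compatibility graph $G=(V,E)$, and there may be at most $k$ of them. The *$k$-batch consolidation problem* asks for the least number $OPT(G,r)$ of batches. Throughout, $k\ge 2$ is a constant.

Hong, Park and Chang [16] gave a $(2H_k-1)$-approximation, where $H_k$ is the $k$th harmonic number. Using a reduction of Chang et al. [5], they also showed that the factor 1.0021 is NP-hard to attain on bipartite graphs. On complete graphs, Epstein and van Stee [12] gave a polynomial time approximation scheme (PTAS).

Neither result settles the situation that motivates the problem, in which items are compatible when their production parameters are close. With one parameter, each item has a *window* of acceptable values, and a batch is run at a value common to the windows of its items. Then $G$ is an interval graph, as in the slab casting application of Lee et al. [17].

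Related problems on interval graphs suggest that a PTAS might exist. Unsplittable items of equal size can be batched optimally [18], and Nonner [19] gave a PTAS for batches of at most $k$ items that cost as much as their heaviest item. For unsplittable items of arbitrary sizes, with no bound $k$, the best ratio lies between $3/2$ and 2 [18, 6]. But that lower bound already holds on disjoint unions of cliques [8], where the $k$-batch problem has a PTAS by [12].

We prove that the interval case has no PTAS for any $k\geq2$ unless P = NP (Theorem 3.8). We also prove that a scheme exists as soon as the capacity is enlarged to $1+\varepsilon$ (Theorem 4.2).

The hardness proof meets an obstacle of general interest. Our reduction represents a family of connections by nested windows, and it can keep only a constant number of such families apart. It therefore needs hard instances whose graph is a union of constantly many order-preserving matchings. Subdividing each edge $O(\log n)$ times brings any graph of bounded degree into this form [10], but divides the approximation gap by a logarithmic factor. Only $2^{O(n)}$ graphs on $n$ ordered vertices have this form, and even the fact that they include expanders is a deep theorem of Bourgain and Yehudayoff [4]. See [11, 9] for related work on layouts of expanders.

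We show that the PCP theorem itself holds on such graphs (Theorem 3.4). To our knowledge this is new. The idea is to encode the whole assignment in one table, and to give a copy of the table to every occurrence of a variable. The occurrence reads its bit along lines whose direction depends on the variable. The wiring of the formula then appears only in the amounts by which tables are translated, and translations preserve order.

Several ingredients are classical. Copies are held together by expanders as in [20], and lexicographic products preserve monotonicity as in [11]. Decoding along lines, and composing polynomial codes with a final linear code, follow the proof of the PCP theorem [2, 1]. The numerical gadgets are in the style of [14]. The algorithm uses shifting [15] and an argument similar to linear grouping [13].

Section 2 collects definitions and the results we quote. Section 3 proves the PCP theorem with monotone constraints and the inapproximability. Section 4 gives the approximation scheme.

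## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Products of ordered sets are ordered lexicographically. On $\mathbb Z^m$ this order is preserved by translations. The *distance* of two words is the fraction of places in which they differ. Ties in a majority are broken arbitrarily.

A *system* consists of a linearly ordered set of Boolean variables and a list of constraints. Each constraint is an arbitrary predicate on a tuple of at most three variables. A *chain* is a sequence of constraints of equal arity whose tuples increase strictly in every coordinate. A system has *width* at most $w$ if it is given with a partition of its constraints into at most $w$ chains. It then has at most $w$ times as many constraints as variables.

**Proposition 2.1** (Bourgain and Yehudayoff [4]) *There are constants $d_0$ and $c_0>0$ such that, for every $n$, one can construct in time polynomial in $n$ strictly increasing partial maps $\psi_1,\dots,\psi_{d_0}$ from $[n]$ to $[n]$ with $|\bigcup_i\psi_i(A)|\ge(1+c_0)|A|$ whenever $|A|\le n/2$.*

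For bounded $n$, the identity and the two unit shifts suffice.

Let $u(i,j,y)$ be variables indexed by $I\times J\times Y$ and appearing in lexicographic order. To *tie them along $j$* is to take the maps of Proposition 2.1 on $J$ and add all the constraints $u(i,j,y)=u(i,\psi(j),y)$. Either of $I$ and $Y$ may be absent.

**Lemma 2.2** *Tying adds at most $d_0$ chains. If an assignment violates $b$ of the added constraints, then at most $b/c_0$ of the variables $u(i,j,y)$ differ from the majority of $u(i,\cdot,y)$.*

**PROOF.** The constraints of one map, listed by $(i,j,y)$, form a chain. For fixed $(i,y)$, let $A\subseteq J$ be the minority. At least $c_0|A|$ images of elements of $A$ lie outside $A$, and each gives a different violated constraint. □

We use the PCP theorem and its version for proofs of proximity. A clause has three literals, with repetitions allowed.

**Proposition 2.3** *There is a constant $\eta>0$ for which the following hold.*

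(i) [2, 1] *It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates more than an $\eta$ fraction of the clauses.*

(ii) [3, 7] *A Boolean circuit with inputs $z$ can be converted in polynomial time into a 3-CNF formula in $z$ and further variables, with two properties. Every accepted $z$ extends to a satisfying assignment. If an assignment violates less than an $\eta$ fraction of the clauses, then its $z$ is within distance $1/32$ of an accepted input.*

## 3 Inapproximability

### 3.1 Routers

Let $\nu:[M]\to[n]$ be a sequence in which *position* $j$ carries the *name* $\nu(j)$. We want a system of bounded width that forces positions with equal names to hold equal bits.

A *$K$-router* for $\nu$ of *multiplicity* $N$ is a system of width at most $K$ with at most $KMN$ variables. Among the variables are *ports* $P(j,q)$, $(j,q)\in[M]\times[N]$, which appear in lexicographic order and satisfy the following conditions.

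**(R1)** For every $a\in\{0,1\}^n$, some satisfying assignment has $P(j,q)=a_{\nu(j)}$ for all ports.

**(R2)** For every assignment that violates $b$ constraints, there is an $a\in\{0,1\}^n$ such that $P(j,q)=a_{\nu(j)}$ for all but at most $Kb$ ports.

Both constructions below verify (R2) through the same lemma.

**Lemma 3.1** *Let the ports of each position be indexed by a product $S\times X$ and tied along this index. Suppose that an assignment violates $b$ constraints, and that there are functions $D_1,\dots,D_n:X\to\{0,1\}$ with $P(j,s,x)=D_{\nu(j)}(x)$ for all but $b'$ ports. Then there is an $a\in\{0,1\}^n$ with $P(j,s,x)=a_{\nu(j)}$ for all but at most $3(b'+b/c_0)$ ports.*

**PROOF.** Let $a_v$ be the majority of $D_v$, and let $p_j$ be the majority of the ports of position $j$. Call a port $P(j,s,x)$ exceptional if it differs from $p_j$ or from $D_{\nu(j)}(x)$. By Lemma 2.2 there are at most $b'+b/c_0$ exceptional ports.

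If $p_j=a_{\nu(j)}$, every wrong port of position $j$ is exceptional. Otherwise $D_{\nu(j)}(x)\ne p_j$ for at least half of the $x$, so at least half of the ports of position $j$ are exceptional. □

**Lemma 3.2** *There is a constant $K_0$ such that every $\nu:[M]\to[n]$ has a $K_0$-router of multiplicity $n^n$, constructible in time polynomial in its size.*

**PROOF.** Let $X=\{0,\dots,n-1\}^n$ and $X^+=\{0,\dots,n\}^n$, so that $|X^+|\le3|X|$. Take variables $T(j,x)$ for $(j,x)\in[M]\times X^+$, followed by ports $P(j,x)$ for $(j,x)\in[M]\times X$. Tie $T$ along $j$, and tie $P$ along $x$. With $\mathbf e_v$ the $v$th unit vector, add the constraints
$$P(j,x)=T(j,x)\oplus T(j,x+\mathbf e_{\nu(j)}).\tag{1}$$
Listed by $(j,x)$, they form one chain.

For (R1), set $T(j,x)=\sum_v a_vx_v \bmod 2$.

For (R2), let $F(x)$ be the majority of $T(\cdot,x)$, and put $D_v(x)=F(x)\oplus F(x+\mathbf e_v)$. At most $b/c_0$ variables $T(j,x)$ differ from $F(x)$, and each lies in at most two constraints (1). So Lemma 3.1 applies with $b'\le b+2b/c_0$. □

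The next lemma reduces the number of names exponentially at a polynomial cost.

**Lemma 3.3** *For every $K$ there is a $K'$ with the following property. Given $n\ge4$, one can compute in time $n^{O(1)}$ a sequence $\nu'$ whose length and number of names are $(\log n)^{O(1)}$. Any $K$-router for $\nu'$ of multiplicity $N'$ yields, for any $\nu:[M]\to[n]$, a $K'$-router of multiplicity $n^{O(1)}N'$, in time polynomial in $M$, $n$ and $N'$.*

**PROOF.** *The code.* Let $h=\lceil\log_2n\rceil$, $m=\lceil\log_hn\rceil$ and $d=mh$. Choose a prime $p$ with $2d\le p\le4d$, and distinct vectors $y_1,\dots,y_n\in\{1\}\times\{0,\dots,h-1\}^m$.

Given $a\in\{0,1\}^n$, interpolate over $\mathbb F_p$ in the last $m$ coordinates, with degree less than $h$ in each, and homogenize with the first coordinate. This gives a form $f_a$ of degree $d$ with $f_a(y_v)=a_v$ for all $v$. Hence, for every $x\in\mathbb Z^{m+1}$,
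$$t\mapsto f_a(x+ty_v)\ \text{ has degree at most } d,\text{ and its coefficient of }t^d\text{ is }a_v.\tag{2}$$

Encode the elements of $\mathbb F_p$ by distinct words of a binary Hadamard code of length $H\le2p$. Any two of these words have distance $1/2$. Let $L=pH$. For $o\in\{0,1\}$, let $\mathcal C_o\subseteq\{0,1\}^L$ consist of the encodings of $(g(0),\dots,g(p-1))$, where $g$ has degree at most $d$ and its coefficient of $t^d$ is $o$. Since $p\ge2d$, the sets $\mathcal C_0$ and $\mathcal C_1$ are at distance at least $1/4$.

*The local test.* Apply Proposition 2.3(ii) to a circuit of size $L^{O(1)}$ with $2L$ inputs that accepts exactly the words $(z,o,\dots,o)$ with $z\in\mathcal C_o$. Then identify the last $L$ inputs. We obtain a formula $\Phi$ of size $(\log n)^{O(1)}$ in $z$, $o$ and further variables. It can be satisfied whenever $z\in\mathcal C_o$. If less than an $\eta$ fraction of its clauses are violated, then $z$ is within distance $1/16$ of $\mathcal C_o$. By repeating all clauses equally often, we make their number $\Lambda$ a multiple of $L$.

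The names of $\nu'$ are the variables of $\Phi$. Its $5\Lambda$ positions list, in this order:

- $z_1,\dots,z_L$, each $\Lambda/L$ times in a row;
- the variable $o$, $\Lambda$ times;
- the three variables of each clause, clause after clause.

Take the given router for $\nu'$. For each clause and each $q\in[N']$, impose the clause on the $q$th ports of its three positions. This adds one chain. Call the resulting system $\mathcal R$.

Put $\mu=\Lambda N'$. The first $\mu$ ports of $\mathcal R$ are its *inputs*, and the next $\mu$ are its *outputs*. The inputs fall into $p$ consecutive groups, one for each value $g(t)$. We write them as $I(t,s)$, with $0\le t<p$ and $s\in[\mu/p]$. A hat will denote repetition of every bit $\mu/L$ times, so the inputs are meant to spell $\hat z$.

*The router for $\nu$.* Let $B=(m+1)ph$ and
$$X=\{0,\dots,B-1\}^{m+1},\qquad X^+=\{0,\dots,B+ph-1\}^{m+1}.$$
Then $|X^+|\le3|X|$, and $X+ty_v\subseteq X^+$ for $0\le t<p$. Since $B=h^{O(1)}$ and $h^m\le hn$, we have $|X|=n^{O(1)}$.

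The variables are the triples $(j,u,x)$, where $j\in[M]$, $u$ is a variable of $\mathcal R$ and $x\in X$. They are followed by variables $T(j,t,s,x)$ with $x\in X^+$. The ports of position $j$ are the triples $(j,u,x)$ in which $u$ is an output. There are four groups of constraints.

(a) For each $(j,x)$, impose a copy of $\mathcal R$ on the variables $(j,\cdot,x)$.

(b) Require $(j,I(t,s),x)=T(j,t,s,x+ty_{\nu(j)})$ for all $j,t,s$ and all $x\in X$.

(c) Tie $T$ along the pair $(j,t)$.

(d) Tie the ports along the pair $(u,x)$.

The copies of one chain of $\mathcal R$ form a single chain when they are listed first by $j$, then by place in the chain, and then by $x$. The constraints (b), listed by $(j,t,s,x)$, form one chain because translations preserve order. So the width is at most $K+2+2d_0$. The multiplicity is $N=\mu|X|=n^{O(1)}N'$, and there are at most $(5K+3)MN$ variables.

For (R1), let $T(j,t,\cdot,x)$ be the encoding of $f_a(x)$ with every bit repeated $\mu/L$ times. It does not depend on $(j,t)$, so (c) holds. Define the inputs by (b). By (2), the inputs of the copy $(j,x)$ spell $\hat z$ for some $z\in\mathcal C_o$, where $o=a_{\nu(j)}$. This copy can therefore be satisfied with all outputs equal to $a_{\nu(j)}$, and then (d) holds too.

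For (R2), consider an assignment that violates $b$ constraints. Constants in $O(\cdot)$ may now depend on $K$. Let $F(s,x)$ be the majority of $T(\cdot,\cdot,s,x)$, and define words
$$W_{v,x}(t,s)=F(s,x+ty_v).$$
Put $D_v(x)=1$ if $W_{v,x}$ has distance less than $1/8$ from $\hat{\mathcal C}_1$, and $D_v(x)=0$ otherwise.

A *fault* of the copy $(j,x)$ is a violated constraint of that copy, or an input of that copy that differs from the corresponding bit of $W_{\nu(j),x}$. Each variable of $T$ lies in at most one constraint (b). By Lemma 2.2 there are therefore $O(b)$ faults in total. Let $\beta=\min\{\eta,1/16\}/(K+1)$. Every copy has $\mu$ outputs, so the copies with at least $\beta\mu$ faults have $O(b)$ outputs altogether.

Consider a copy $(j,x)$ with $\varphi<\beta\mu$ faults. By (R2) for the given router, there is an assignment to the variables of $\Phi$ from which at most $K\varphi$ ports of this copy of $\mathcal R$ deviate. A clause violated by that assignment causes, for every $q\in[N']$, a violated constraint or a deviating port. These are distinct for distinct pairs of a clause and an index $q$. So at most $(K+1)\varphi/N'<\eta\Lambda$ clauses are violated, and $z$ is within distance $1/16$ of $\mathcal C_o$.

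Moreover, $W_{\nu(j),x}$ differs from $\hat z$ in at most $(K+1)\varphi<\mu/16$ places. Its distance from $\hat{\mathcal C}_o$ is thus less than $1/8$, which gives $o=D_{\nu(j)}(x)$. Hence at most $K\varphi$ outputs of this copy differ from $D_{\nu(j)}(x)$. Summing over the copies, we can apply Lemma 3.1 with $b'=O(b)$. □

### 3.2 A PCP theorem with monotone constraints

**Theorem 3.4** *There are constants $w$ and $\gamma>0$ such that it is NP-hard to distinguish, among systems of width at most $w$, the satisfiable ones from those in which every assignment violates more than a $\gamma$ fraction of the constraints.*

**PROOF.** Given a sequence with $n$ names, apply Lemma 3.3 twice, adding unused names whenever there are fewer than four. The number of names drops to $n_1=(\log n)^{O(1)}$ and then to $n_2=(\log n_1)^{O(1)}$. Apply Lemma 3.2 to the last sequence. We obtain in polynomial time a $K$-router, for an absolute constant $K$, of multiplicity
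$$N=n^{O(1)}\,n_1^{O(1)}\,n_2^{n_2}=n^{O(1)}.$$

Now take a formula with $M$ clauses from Proposition 2.3(i), and build this router for the sequence of its $3M$ variable occurrences. For each clause and each $q\in[N]$, impose the clause on the $q$th ports of its three positions. The system has width at most $K+1$ and at most $3K(K+1)MN$ constraints.

If the formula is satisfiable, so is the system, by (R1). Conversely, suppose that an assignment violates $b$ constraints. Then (R2) gives an assignment of the formula that violates at most $(K+1)b/N$ clauses. For a no-instance this forces $b>\eta MN/(K+1)$. □

A system is *exact* if every constraint is $R(x,y,z)$, meaning that exactly one of three distinct variables is true, and no variable occurs twice in the same chain. We also require every variable to occur somewhere.

**Lemma 3.5** *Theorem 3.4 holds for exact systems, with other constants $w$ and $\gamma$.*

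**PROOF.** We use the standard gadgets for $R$; see [21]. On new variables, the constraints $R(t,f,f')$, $R(t,f,f'')$ and $R(t,f',f'')$ force $f=0$. Then $R(x,\bar x,f)$ makes a new variable $\bar x$ the negation of $x$. A disjunction $x\vee y\vee z$ of literals holds if and only if
$$R(\bar x,u_1,u_2),\qquad R(y,u_2,u_3),\qquad R(\bar z,u_3,u_4)$$
can be satisfied. So every predicate of arity at most three has a gadget of constant size in which each constraint contains at most one old variable.

Split the chains according to predicate, and replace every constraint by its gadget. Order the new variables so that, within each chain, those of earlier constraints come first. The copies of one gadget constraint along a chain again form a chain. The width and the gap change only by constant factors.

Finally, a constraint shares variables with at most six other constraints of its chain. Greedy coloring splits each chain into at most seven chains without repeated variables. Delete unused variables. □

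A graph has *queue number* at most $q$ if its vertices can be ordered, and its edges split into $q$ classes, so that no edge is nested strictly inside another edge of its class.

**Corollary 3.6** *There are constants $q$ and $\delta>0$ such that maximum independent set and minimum vertex cover are NP-hard to approximate within $1+\delta$ on graphs whose degree and queue number are at most $q$.*

**PROOF.** Take an exact system with $n$ variables and $M$ constraints, so that $n\le3M$. Create an edge $x^0x^1$ for each variable $x$, and a triangle $C_1C_2C_3$ for each constraint $C=R(x_1,x_2,x_3)$. Join $C_i$ to $x_i^0$, and to $x_j^1$ for $j\ne i$. The graph has bounded degree and at most $9M$ vertices.

A satisfying assignment gives an independent set of size $n+M$. An independent set of size $n+M-s$ misses $s$ of the created edges and triangles, and so gives an assignment that violates at most $ws$ constraints. This is a constant gap for both problems.

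List the vertices in five blocks, of types $x^0,x^1,C_1,C_2,C_3$, with the constraints taken chain after chain. The edges split into at most $9w+4$ order-preserving matchings between blocks. None of these contains a nested pair. □

### 3.3 Reduction to interval graphs

In a graph with integer vertex weights, call three vertices a *light triple* if they induce a connected subgraph and their total weight is at most 0.

**Lemma 3.7** *There is a constant $\gamma'>0$ such that, given an interval graph on $3m$ vertices with integer weights, it is NP-hard to distinguish the following cases.*

(i) *The vertices can be partitioned into $m$ triangles of weight 0.*

(ii) *Every family of disjoint light triples has fewer than $(1-\gamma')m$ members.*

**PROOF.** *Construction.* Take an exact system from Lemma 3.5. Number its variables $1,\dots,n$ in their order, and its constraints $1,\dots,M$ chain after chain. Variable $x$ has a *station* at the point $-x$, and constraint $C$ has a station at the point $C$. If $C$ lies in the $i$th chain, put $\Delta(C)=2^i$.

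A *link* is a triple $e=(C,l,\sigma)$ with $l\in[3]$ and *rail* $\sigma\in\{0,1\}$. Its window is $[-x,C]$, where $x$ is the $l$th variable of $C$. Its *class* $c(e)\in[6w]$ encodes $l$, $\sigma$ and the chain of $C$. Within one class, both ends of the window move strictly outward as $C$ increases.

There are three kinds of vertices. Each link $e$ has two *carriers* $e^0$ and $e^1$, both with the window of $e$. It also has an *anchor* at each of its two end stations, and every anchor has an integer *base*. Finally, every station has *tokens*, each with an integer *level*. The window of an anchor or token is the single point of its station. Bases and levels are as follows.

- At the station of a constraint $C$, write $\Delta=\Delta(C)$. The three anchors of rail 0 have base 0, and the three of rail 1 have base $2\Delta$. The six tokens have levels $0,0,\Delta,2\Delta,3\Delta,3\Delta$.
- At the station of a variable occurring in $C_1,\dots,C_t$, put $S_j=\Delta(C_1)+\dots+\Delta(C_j)$, $S_0=0$ and $S=S_t$. The anchors belonging to $C_j$ have base $S_{j-1}$ on rail 0 and base $S-S_j$ on rail 1. The $2t$ tokens have levels $S_j$ and $S-S_j$ for $j\in[t]$.

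There are $m=12M$ vertices of each kind. Let $\Gamma=n+M+1$. Give every vertex a vector and a *fine weight* according to the table, where $C$ is the constraint of the link $e$.

| vertex | vector | fine weight |
|---|---|---|
| carrier $e^b$ | $(1,\ c(e),\ 0,\ -b\Delta(C))$ | $\Gamma C$ |
| anchor of $e$ at $\tau$, of base $a$ | $(2,\ -c(e),\ -\operatorname{sgn}\tau,\ -a)$ | $-\Gamma C+\lvert\tau\rvert$ |
| token at $\tau$, of level $g$ | $(-3,\ 0,\ \operatorname{sgn}\tau,\ g)$ | $-\lvert\tau\rvert$ |

The entries of the vectors are bounded in absolute value by an integer constant $A$. The *coarse weight* of a vertex with vector $(u_0,\dots,u_3)$ is $\sum_iu_i(3A+1)^i$. Coarse weights are bounded in absolute value by a constant $A'$. Three of them sum to 0 if and only if the three vectors do. The weight of a vertex is $Z$ times its coarse weight plus its fine weight, where the integer $Z$ exceeds three times the largest absolute fine weight.

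The vectors of all vertices sum to zero. This is immediate in the first three coordinates. In the fourth, levels minus bases sum to $S$ at a variable station and to $3\Delta(C)$ at a constraint station. The total is $6\sum_C\Delta(C)$, and the carriers cancel it.

*Proper triples.* Call a triple *proper* if it consists of an anchor of a link $e$, of base $a$, a carrier $e^b$, and a token of level $a+b\Delta(C)$ at the anchor's station. A proper triple is a triangle of weight 0.

We claim that every light triple of coarse weight 0 is proper. By the first coordinate, it has one vertex of each kind. Let its anchor belong to the link $e$ and lie at $\tau$. Let its carrier belong to the link $e'$, and let its token lie at $\tau'$. Write $C$ and $C'$ for the constraints of $e$ and $e'$.

By the second coordinate, $e$ and $e'$ have the same class. By connectivity, the window of $e'$ contains both $\tau$ and $\tau'$. Since $\tau$ is an end of the window of $e$, we get $C'\ge C$. The fine weight of the triple satisfies
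$$\Gamma(C'-C)+|\tau|-|\tau'|\le0.$$
Hence $C'=C$, so $e'=e$, and $|\tau'|\ge|\tau|$. By the third coordinate, $\tau$ and $\tau'$ have the same sign. As $\tau'$ lies in the window of $e$, it follows that $\tau'=\tau$. The fourth coordinate gives the required level, which proves the claim.

Next consider a variable station. The numbers $\Delta(C_j)$ are distinct powers of two. For $j\ge1$, the binary expansion of $S_j$ contains $\Delta(C_1)$ and that of $S-S_j$ does not. So the $2t$ token levels are distinct, and they form the cycle
$$0,\ S_1,\ \dots,\ S_t,\ S-S_1,\ \dots,\ S-S_t=0.$$
The anchors correspond to the edges of this cycle: in a proper triple, an anchor uses one end of its edge. There are thus exactly two ways to put all anchors of the station into disjoint proper triples. In the *true* state, the anchors of rail 0 take carriers $e^0$ and those of rail 1 take carriers $e^1$. In the *false* state they do the opposite.

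*Completeness.* Given a satisfying assignment, put each variable station in the corresponding state. Give each remaining carrier to the anchor at the other end of its link. Every constraint station receives one carrier $e^1$ on rail 0 and two on rail 1. Its tokens complete six proper triples, so (i) holds.

*Soundness.* Suppose that there are at least $(1-\gamma')m$ disjoint light triples. Each has coarse weight at most 0. The total coarse weight of all vertices is 0, and at most $3\gamma'm$ vertices are uncovered. So at most $3A'\gamma'm$ of the triples have negative coarse weight. By the claim, all but at most $(3A'+1)\gamma'm$ anchors lie in proper triples of the family.

Call a station *complete* if all its anchors do. Assign to each variable with a complete station the value of its state, and assign the other variables arbitrarily. Suppose that the stations of a constraint and of its three variables are complete. An anchor of rail 0 at the constraint then holds $e^1$ exactly when its variable is true. These three anchors must use the tokens of levels $0,0,\Delta$, so the constraint is satisfied.

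An incomplete station affects at most $w$ constraints. Hence at most $12w(3A'+1)\gamma'M$ constraints are violated. With $\gamma'=\gamma/(12w(3A'+1))$, every no-instance satisfies (ii). □

**Theorem 3.8** *There is a constant $c>0$ such that, for every $k\ge2$, it is NP-hard to approximate the $k$-batch consolidation problem on interval graphs within $1+c/k$.*

**PROOF.** Take an instance of Lemma 3.7 with weights $\omega$, and let $Q=12(1+\max_v|\omega(v)|)$.

First let $k=2$, and set $r(v)=2/3+\omega(v)/Q\in(1/2,1)$. A triangle of weight 0 has total order 2, and it fits in two batches after one item is split. So $OPT\le2m$ in case (i).

Given any solution, join two items if they share a batch, and consider a connected component with $j$ items. It uses at least $j-1$ batches. If $j\le3$, it uses at least $j$ batches unless it is a light triple. Thus a light triple uses at least two batches, and every other component uses at least $3j/4$. If $g$ components are light triples, the number of batches is at least
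$$2g+\tfrac34(3m-3g)=2m+\tfrac14(m-g).$$
In case (ii) this exceeds $2m(1+\gamma'/8)$.

Now let $k\ge3$, and set $r(v)=1/3+(\omega(v)-1/6)/Q\in(1/4,1/2)$. Three of these *main* items fit in a batch if and only if they form a triangle of weight at most 0. Add $(k-3)m$ items of order $1/(2kQ)$ whose windows contain all other windows. In case (i), $m$ batches suffice.

There are $km$ items, so a solution with $m+s$ batches splits at most $ks$ of them. A batch holds at most three unsplit main items. If $g$ batches hold exactly three, then
$$3m-ks\le3g+2(m+s-g),$$
that is, $g\ge m-(k+2)s$. These batches give disjoint light triples. In case (ii) we therefore have $s>\gamma'm/(k+2)$.

The theorem follows with $c=\gamma'/4$. □

For $k=3$, the solution in case (i) splits no item. So a constant gap also holds for unsplittable bin packing with interval compatibility, even when all sizes lie in $(1/4,1/2)$.

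## 4 Approximation

The reduction relies on very small differences between orders. We now show that this is unavoidable. Fix $k$ and $0<\varepsilon\le1$. We call the parameter value of a batch its *time*, and the part of an order processed in one batch a *piece*.

We first simplify the instance. By [16, Proposition 2.2], we can remove full one-item batches without loss of optimality until every order is less than $|V|$. These batches are reported with multiplicities.

Let $R=\lceil1/\varepsilon\rceil$. Replace each item $v$ by $\lceil r(v)/R\rceil$ items with the same window and the same total order, all but one of order exactly $R$. In an optimal solution, each boundary between two new items cuts at most one piece, and one part of that piece can go to a new batch. So the new optimum $z$ is at most $(1+\varepsilon)$ times the old one. The new number $n$ of items satisfies $n\le kz$.

Let $D=\lceil k/\varepsilon\rceil$, and measure orders in units of $1/D$. Round the orders up to integers, set the capacity to $D+k$ units, and require pieces to be integral. This instance has a solution with at most $z$ batches: round every piece up and trim the excess. The constant $U=RD+k$ bounds the size of a piece, the number of pieces of an item, and the number of batches needed to process an item alone.

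We may assume that the ends of the windows are the distinct integers $1,\dots,2n$, and that times are integers. Let $\lambda=\lceil22kU^3/\varepsilon\rceil$. If $n<\lambda^{3\lambda}$, we solve the integral instance by enumeration.

Otherwise, choose $\ell\in\{\lambda^{3i}:0\le i<\lambda\}$ such that at most $n/\lambda$ window lengths lie in $(\ell,\lambda^3\ell]$. An item is *short* if its window has length at most $\ell$, and *long* if the length exceeds $\lambda^3\ell$. Partition the integers into *cells* of $\lambda\ell$ consecutive points, with an offset for which at most $n/\lambda$ short windows meet two cells. Group $\lambda$ consecutive cells into a *zone*, and $\lambda$ consecutive zones into a *sector*. We keep only those that meet $[1,2n]$. There are at most $4n/(\lambda^2\ell)$ zones and at most $4n/(\lambda^3\ell)$ sectors.

A *slot* of size $s\in[U]$ reserves $s$ units and one of the $k$ places of a batch. A *plan for a cell* is a collection of batches, at times in the cell, that processes all short items whose windows lie in the cell. Each of its batches contains a piece of such an item and may also contain slots. A cell has a bounded number of plans, each with at most $U\lambda\ell$ batches.

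A *plan for a long item* splits its order into pieces and sends each piece to a zone that meets its window. A long item has $n^{O(U)}$ plans.

Consider the following linear program. It chooses a convex combination of plans for each cell and for each long item. In each zone it also chooses a nonnegative amount of each kind of batch that consists only of slots. For each zone and each size, the number of slots must be at least the number of pieces sent there. The objective is to minimize the number of batches.

**Algorithm 4.1**

**Step 1** *Set aside the items that are neither short nor long, and the short items whose windows meet two cells. Compute an optimal vertex of the linear program.*

**Step 2** *Round up the variables of cell plans and of slot-only batches. If a cell receives several plans, keep its short pieces in only one of them. Set aside the long items whose variables are fractional. Put each remaining long piece into its own slot, of the same size and in the zone to which it was sent.*

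**Step 3** *Call a piece late if its slot lies after its window, and let $J=U\lambda^2\ell$. For each sector and size, list the late pieces by the time of their slots. Move each piece to the slot of the piece $J$ places earlier, and set aside the items of the first $J$ pieces. Treat symmetrically the pieces whose slots lie before their windows.*

**Step 4** *Remove all pieces of the items set aside, and process each of these items alone.*

**Theorem 4.2** *For fixed $k\ge2$ and $\varepsilon>0$, and for $G$ an interval graph, one can compute in polynomial time at most $(1+\varepsilon)OPT(G,r)$ batches that process all orders. Each batch is a clique of at most $k$ items and has load at most $1+\varepsilon$. Here $OPT(G,r)$ refers to capacity 1.*

**PROOF.** A solution of the integral instance gives a solution of the linear program when its long pieces are replaced by slots. So the optimal value is at most $z$.

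The program has one row for each cell and each long item, and $q\le4Un/(\lambda^2\ell)$ further rows. A vertex has at most as many positive variables as there are rows, and each cell and each long item has at least one. Hence at most $q$ long items are fractional, and at most $2q$ variables are fractional. Rounding up in Step 2 adds at most $2qU\lambda\ell\le8U^2n/\lambda$ batches and leaves enough slots.

The zone of a late piece meets its window and contains a later point. It therefore contains the right end of the window. A zone contains at most $\lambda^2\ell$ ends, so it holds at most $J$ late pieces. Step 3 thus moves a late piece to an earlier zone of the same sector. The new slot precedes the right end of the window by less than $\lambda^3\ell$, so it lies in the window. The other side is symmetric. In the end, every batch has a time that lies in the windows of all its items, and its load is at most $(D+k)/D\le1+\varepsilon$.

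Step 3 sets aside at most $2UJ$ items per sector, which is at most $8U^2n/\lambda$ items in all. The number of batches is therefore at most
$$z+\frac{8U^2n}{\lambda}+U\Big(\frac{2n}{\lambda}+q+\frac{8U^2n}{\lambda}\Big)\le z+\frac{22U^3n}{\lambda}\le(1+\varepsilon)z.$$
The resulting ratio is at most $(1+\varepsilon)^2$. Running the algorithm with $\varepsilon/3$ in place of $\varepsilon$ proves the theorem. □

## 5 Further research

The constant $c$ in Theorem 3.8 depends on Propositions 2.1 and 2.3 and is very small. We have not determined the best ratio on interval graphs, nor whether it stays bounded away from 1 as $k$ grows. The reduction also uses windows of very different lengths, so it leaves open whether unit interval graphs admit a PTAS with the exact capacity. Finally, our routers have polynomial multiplicity. Routers of polylogarithmic multiplicity would make the reduction in Theorem 3.4 nearly linear in size.

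## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (3) (1998) 501–555.

[2] S. Arora, S. Safra, Probabilistic checking of proofs: a new characterization of NP, J. ACM 45 (1) (1998) 70–122.

[3] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan, Robust PCPs of proximity, shorter PCPs, and applications to coding, SIAM J. Comput. 36 (4) (2006) 889–974.

[4] J. Bourgain, A. Yehudayoff, Expansion in $SL_2(\mathbb R)$ and monotone expanders, Geometric and Functional Analysis 23 (1) (2013) 1–41.

[5] J. Chang, S. Y. Chang, S.-P. Hong, Y.-H. Min, M.-J. Park, Approximation of a batch consolidation problem, Networks 58 (1) (2011) 12–19.

[6] P.-L. Chiang, W.-K. Hon, Y.-C. Huang, L.-T. Yang, Online timely bin packing revisited: a simpler algorithm with optimality in special cases, arXiv:2611.09611, 2026.

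[7] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (3) (2007), Article 12.

[8] I. Doron-Arad, H. Shachnai, Approximating bin packing with conflict graphs via maximization techniques, arXiv:2302.10613, 2023.

[9] V. Dujmović, A. Sidiropoulos, D. R. Wood, Layouts of expander graphs, Chicago Journal of Theoretical Computer Science (2016), Article 1.

[10] V. Dujmović, D. R. Wood, Stacks, queues and tracks: layouts of graph subdivisions, Discrete Mathematics and Theoretical Computer Science 7 (2005) 155–202.

[11] Z. Dvir, A. Wigderson, Monotone expanders: constructions and applications, Theory of Computing 6 (2010) 291–308.

[12] L. Epstein, R. van Stee, Approximation schemes for packing splittable items with cardinality constraints, in: Proceedings of the 5th Workshop on Approximation and Online Algorithms, Springer, 2007, pp. 232–245.

[13] W. Fernandez de la Vega, G. S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, Combinatorica 1 (4) (1981) 349–355.

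[14] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

[15] D. S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1) (1985) 130–136.

[16] S.-P. Hong, M.-J. Park, S. Y. Chang, Approximation of the $k$-batch consolidation problem, Theoretical Computer Science 410 (2009) 963–967.

[17] K. Lee, S. Y. Chang, Y. Hong, Continuous slab caster scheduling and interval graphs, Production Planning and Control 15 (5) (2004) 495–501.

[18] Y.-S. Myung, On the clique partitioning problem in weighted interval graphs, Theoretical Computer Science 396 (2008) 290–293.

[19] T. Nonner, Capacitated max-batching with interval graph compatibilities, Theoretical Computer Science 613 (2016) 79–93.

[20] C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, Journal of Computer and System Sciences 43 (3) (1991) 425–440.

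[21] T. J. Schaefer, The complexity of satisfiability problems, in: Proceedings of the 10th ACM Symposium on Theory of Computing, ACM, 1978, pp. 216–226.
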